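\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{myexample}{Running example}
\newcommand{\alldiff}{\mbox{\textsc{AllDifferent}}\xspace}
\newcommand{\hw}{\mathrm{hw}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\title{Hall Width and Domain Consistency for\\ Conjunctions of \alldiff Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One \alldiff constraint can be made domain consistent by bipartite matching, but two overlapping ones are already NP-hard. We ask which patterns of overlap are tractable, for any number of constraints and arbitrary domains. The answer is governed by a graph parameter that we call Hall width. With $n$ variables, $d$ values and Hall width $w$, domain consistency can be enforced in $(nd)^{O(w+1)}$ time, and the convex hull of the solutions has a linear program of that size. Our main result is a converse that holds for every individual constraint graph. By a choice of domains, a graph of Hall width $w$ can express any 3-CNF formula of length at most $w^{1/c}$, where $c$ is an absolute constant. It follows that an arbitrary class of graphs has quasi-polynomial linear programs iff its Hall width is polylogarithmic. The same condition characterizes quasi-polynomial time propagation, assuming that for some $\delta>0$, 3-SAT on $r$ atoms needs circuits of size $2^{r^\delta}$ for all large $r$. For classes defined by finitely many forbidden induced subgraphs, we prove that domain consistency is either polynomial or NP-hard, and we list the obstructions explicitly.
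\end{abstract}

\section{Introduction}

Models of timetabling, rostering and allocation problems typically contain many \alldiff constraints that share variables. Each constraint on its own is well understood. Hall's theorem says when it has a solution \cite{hall}, and a matching algorithm finds the values that can be pruned \cite{regin}. We would like to know how far this kind of reasoning extends to a conjunction.

Bessiere, Katsirelos, Narodytska, Quimper and Walsh \cite{bknqw} showed that reasoning jointly about two \alldiff constraints can save an exponential amount of search. They proposed a polynomial bound consistency propagator for this case, and asked whether fixing parameters makes other cases tractable. They also proposed a Hall condition for two constraints with arbitrary domains. That condition is necessary but not sufficient \cite{fjd}, and we do not use it. In fact, two constraints with arbitrary domains are NP-hard \cite{kekm}. An efficient extension of Hall's theorem to arbitrary domains must therefore restrict how the constraints overlap.

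Solving such a conjunction is the same as list coloring its constraint graph. Two restrictions are classical. Hall's condition for list coloring is sufficient exactly on the graphs whose blocks are cliques \cite{hj}, and dynamic programming works on graphs of bounded treewidth \cite{js}. List coloring has also been classified on classes defined by one or two forbidden induced subgraphs \cite{gp,survey}. Other work exploits convexity \cite{convex}, or constraints that distinguish few assignments of their shared variables \cite{cjtz}. For arbitrary constraints of bounded arity, treewidth is essentially the only useful structural restriction \cite{grohe,marx}. Those lower bounds do not apply here, since a single \alldiff has unbounded treewidth and is easy.

We combine matching and dynamic programming in one parameter, the \emph{Hall width}, and give a propagator that is polynomial when this parameter is fixed (Theorem~\ref{t:alg}). Our main result is that \emph{every} graph of large Hall width can express arbitrary formulas of polynomially related length (Theorem~\ref{t:main}). This characterizes the classes of graphs that have quasi-polynomial linear programs and, under a circuit complexity assumption, those that have quasi-polynomial propagators (Theorem~\ref{t:class}). The class need not have any closure property. We then obtain a dichotomy between polynomial time and NP-hardness for any finite number of forbidden induced subgraphs (Theorem~\ref{t:dich}).

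Like earlier lower bounds for treewidth \cite{css,kt}, our proof uses a grid minor. The new difficulty is that the grid may lie inside a clique, where it causes no hardness. We show that a large clique either serves to wire up a formula, or can be handled by one matching once a few variables are assigned.

\section{Formal background}

\textbf{Constraint programming.}
We consider $n$ variables with domains $D(v)\subseteq\{1,\dots,d\}$. The \emph{constraint graph} $G$ of a conjunction of \alldiff constraints joins two variables iff some constraint contains both. Every graph arises in this way, and we identify the conjunction with $(G,D)$. A \emph{solution} gives each variable a value from its domain so that adjacent variables differ. Enforcing \emph{domain consistency} (DC) on the conjunction means removing from each domain the values that the variable takes in no solution. In particular, it decides whether a solution exists.

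We represent a solution by the 0/1 vector that records which statements $v=a$ hold, and write $P(G,D)$ for the convex hull of these vectors. A \emph{linear program of size $N$} for a polytope is a system of $N$ linear inequalities, and any number of equations, whose feasible set is mapped onto the polytope by an affine map. \emph{Quasi-polynomial} means $2^{(\log nd)^{O(1)}}$.

\medskip\noindent\textbf{Graph theory.}
We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$. We use the standard notions of block, minor, tree decomposition and treewidth. A set $A$ is \emph{linked} to a set $B$ if there are $|A|$ vertex-disjoint paths, each starting in $A$ and ending in $B$. A path may be a single vertex. A set $W$ is \emph{well-linked} if any two subsets of $W$ of equal size are linked.

Every tree decomposition has, for each set $W$, a bag whose deletion leaves at most $|W|/2$ vertices of $W$ in each component. A standard consequence is that a graph with a well-linked set $W$ has treewidth at least $|W|/3-1$. We also use Menger's theorem and the following results.

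\begin{fact}[\cite{gallai}]\label{f:gallai}
Call a path an $A$-path if it has two distinct ends in $A$ and no interior vertex in $A$. Either there are $m$ vertex-disjoint $A$-paths, or some set of at most $2m-2$ vertices meets all $A$-paths.
\end{fact}

\begin{fact}[\cite{cc,rst}]\label{f:grid}
There is a polynomial $p$ such that every graph of treewidth at least $p(k)$ contains every planar graph on $k$ vertices as a minor, and contains a subgraph of maximum degree at most 3 and treewidth at least $k$.
\end{fact}

\noindent\textbf{Formulas.}
We call Boolean variables \emph{atoms}. All formulas are in CNF with one to three literals per clause. The \emph{length} of a formula is its number of literal occurrences. A formula is \emph{normal} if, for each atom, one of its literals (the \emph{rare} literal) occurs exactly once and the other exactly twice. The \emph{occurrence graph} has a vertex for each atom and each clause, and an edge for each occurrence. A formula is \emph{planar} if this multigraph is planar.

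\begin{fact}[\cite{lich,tovey}]\label{f:planar}
From a formula $\psi$ we can compute in polynomial time a planar normal formula whose models, restricted to the atoms of $\psi$, are exactly the models of $\psi$.
\end{fact}

To obtain this form, first remove crossings with Lichtenstein's gadget, which copies the values of two atoms across each other. Then replace each atom by one copy per occurrence, and join the copies by a cycle of implications in their planar order.

\begin{myexample}
A university has departments $S_1,\dots,S_k$, where $k\ge4$. The exams of a department need different slots, and each exam has its own list of possible slots. The departments form a ring. Consecutive departments share one exam, and no other exam is shared. The constraint graph has a block that is not a clique, and its treewidth grows with the size of the departments. Thus neither classical restriction applies.
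\end{myexample}

\section{Hall Width}

We allow a bag of a tree decomposition to contain one clique free of charge, provided that each neighboring bag sees at most one vertex of that clique.

\begin{definition}
A \emph{Hall decomposition} of $G$ is a tree decomposition in which each bag $B_t$ is partitioned into a set $Z_t$ and a possibly empty clique $K_t$, so that $|B_s\cap K_t|\le1$ whenever $s$ and $t$ are adjacent nodes. Its width is $\max_t|Z_t|$. The \emph{Hall width} $\hw(G)$ is the least width of a Hall decomposition.
\end{definition}

Hall width is at most treewidth. It is zero iff every block is a clique. Bags that are cliques up to a few vertices also occur in the work on tree-independence number \cite{dms}. The extra condition on neighboring bags is essential for us, since without it any two overlapping constraints would have width zero.

\begin{myexample}
Let $z$ be the exam shared by $S_k$ and $S_1$. The path of bags with $Z_i=\{z\}$ and $K_i=S_i\setminus\{z\}$ is a Hall decomposition. The Hall width is 1, whatever the number and size of the departments.
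\end{myexample}

\subsection{Finding a decomposition}

We adapt the recursive algorithm for approximating treewidth \cite{rs13}.

\begin{definition}
A \emph{Hall cut} is a pair $(Z,K)$ of disjoint vertex sets such that $K$ is a possibly empty clique and each component of $G-Z-K$ has at most one neighbor in $K$. It \emph{splits} a set $W$ if $|Z|\le|W|$ and every such component $C$ satisfies
\[
|C\cap W|+|N(C)|<|W|.
\]
\end{definition}

\begin{lemma}\label{l:split}
(a) If $\hw(G)\le w$, then every set of $2w+3$ vertices is split by a Hall cut.

(b) Let $k\ge1$. If every set of $k$ vertices is split by a Hall cut, then a Hall decomposition of width at most $2k$, with at most $n+1$ nodes, can be found in $n^{O(k)}$ time.
\end{lemma}

\begin{proof}
(a) Let $|W|=2w+3$. In a Hall decomposition of width at most $w$, take a bag $B_t$ such that each component $C$ of $G-B_t$ has $|C\cap W|\le w+1$. Each $C$ lies in one branch of the tree at $t$, so $N(C)\subseteq B_s\cap B_t$ for some neighbor $s$ of $t$. Hence $(Z_t,K_t)$ is a Hall cut and $|N(C)|\le w+1$. This cut splits $W$.

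(b) Let $C$ be a connected set with $|N(C)|<k$. By induction on $|C|$, we build a rooted Hall decomposition of $G[C\cup N(C)]$ whose root $t$ has $N(C)\subseteq Z_t$. If $|C\cup N(C)|\le k$, one bag suffices. Otherwise, add vertices of $C$ to $N(C)$ to get a set $W$ of size $k$. Let $(Z,K)$ split $W$, and put
\[
Z_t=W\cup(Z\cap C),\qquad K_t=(K\cap C)\setminus W.
\]
Then $|Z_t|\le2k$. Let $C'$ be a component of $G[C\setminus B_t]$. It is smaller than $C$, it has $N(C')\subseteq B_t$, and it lies in a component $C^*$ of $G-Z-K$. Therefore
\[
N(C')\subseteq (C^*\cap W)\cup N(C^*).
\]
So $N(C')$ has fewer than $k$ vertices, and at most one of them is in $K_t$. We attach the decomposition for $C'$ below $t$. Its root $s$ satisfies $B_s\cap B_t=N(C')\subseteq Z_s$, so the condition on neighboring bags holds in both directions.

We apply this to each component of $G$ and join the results by an empty bag. Every other node introduces a new vertex, so there are at most $n+1$ nodes. To find a cut, we try all sets $Z$ of size at most $k$. There are then $O(n)$ candidates for $K$, since $K$ is empty, a single vertex, or a block of $G-Z$.
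\end{proof}

\subsection{A propagator}

The linear program below follows the usual passage from dynamic programming to polyhedra \cite{mrc}.

\begin{theorem}\label{t:alg}
Let $w=\hw(G)$. DC on $(G,D)$ can be enforced in $(nd)^{O(w+1)}$ time, and $P(G,D)$ has a linear program of size $(nd)^{O(w+1)}$.
\end{theorem}

\begin{proof}
Trying $k=1,2,\dots$ in Lemma~\ref{l:split}, we find a rooted Hall decomposition of width at most $4w+6$.

\textbf{Propagation.}
Let $A_t$ be the intersection of $B_t$ with its parent bag, and let it be empty at the root. Working upwards, we tabulate the assignments of $A_t$ that extend to a solution on the bags at or below $t$.

At node $t$, we enumerate the solutions $\alpha$ on $Z_t\cup A_t$. This set has at most $4w+7$ variables. For a child $s$, at most one variable of $A_s$ is still unassigned. So the table of $s$ either accepts or rejects $\alpha$, or restricts the domain of one variable of $K_t$. From each unassigned variable of $K_t$ we also remove the values of its assigned neighbors. What remains is a single \alldiff on $K_t\setminus A_t$, which we decide by matching.

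The root table tells us whether a solution exists. We enforce DC by repeating the test for each variable and value.

\textbf{Linear program.}
For each node $t$ and solution $\alpha$ on $Z_t$, take an unknown $y_{t\alpha}\ge0$. For $v\in K_t$ and each $a\in D(v)$ that $\alpha$ gives to no neighbor of $v$, take an unknown $y_{t\alpha va}\ge0$. We require
\begin{gather*}
\textstyle\sum_\alpha y_{t\alpha}=1,\\
\textstyle\sum_a y_{t\alpha va}=y_{t\alpha},\qquad
\sum_v y_{t\alpha va}\le y_{t\alpha}.
\end{gather*}
The bipartite matching polytope is integral. So these constraints hold iff there is a probability distribution on the solutions on $B_t$ in which $\alpha$ has probability $y_{t\alpha}$, and $\alpha$ together with $v=a$ has probability $y_{t\alpha va}$.

If $A\subseteq B_t$ and $|A\cap K_t|\le1$, the probability of any assignment of $A$ is a sum of these unknowns. We can thus state by linear equations that adjacent nodes $s,t$ give the same distribution on $B_s\cap B_t$. Distributions that agree in this way combine into a distribution on solutions of $G$: sample the root bag, then sample each bag conditionally on its intersection with its parent. Conversely, every solution gives a feasible point. Hence the probabilities of the events $v=a$ range over exactly $P(G,D)$.
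\end{proof}

The exponent must depend on $w$ unless $\mathrm{FPT}=\mathrm{W}[1]$, as list coloring is W[1]-hard when parameterized by treewidth \cite{colorful}.

\section{Conjunctions of large Hall width}

We now turn to the converse.

\begin{definition}
A graph $G$ \emph{expresses} a formula $\psi$ if there are domains of size at most 3, using at most $2n$ values, and for each atom $x$ a statement $\lambda_x$ of the form $v=a$ or $v\ne a$, such that the truth assignments which the solutions give to the statements $\lambda_x$ are exactly the models of $\psi$.
\end{definition}

\subsection{Switches}

A \emph{switch} is an induced path on three vertices. A value offered to these vertices can be taken by the middle one or by both ends, so it behaves like an atom of a normal formula. The encoding below is in the spirit of constraint logic \cite{hd}. It ignores all other edges of $G$, because their ends receive disjoint domains.

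\begin{definition}
An \emph{embedding} of a normal formula in $G$ consists of pairwise disjoint connected sets $U_\gamma$, one for each clause $\gamma$, and distinct vertices $v_o$, one for each occurrence $o$, such that:
\begin{enumerate}
\item $v_o\in U_\gamma$ whenever $o$ is in $\gamma$;
\item the three vertices of each atom form a switch, with the rare occurrence in the middle.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:domains}
If a normal formula embeds in $G$, then $G$ expresses it. The domains can be computed from the embedding in polynomial time.
\end{lemma}

\begin{proof}
For each clause $\gamma$, take a minimal tree $T_\gamma$ in $G[U_\gamma]$ that contains the vertices of its occurrences. We use tree edges and atoms as values. The domain of a vertex of $T_\gamma$ consists of its incident tree edges, together with the atom $x$ if the vertex represents an occurrence of $x$. Every vertex outside the trees has one private value. Each tree connects at most three occurrences, so domains have size at most 3. There are at most $2n$ values. We read the rare literal of $x$ as true iff the middle vertex of its switch takes the value $x$.

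Consider a solution. Each edge of $T_\gamma$ is taken by at most one of its ends, and $T_\gamma$ has more vertices than edges. So for some occurrence $o$ in $\gamma$, the vertex $v_o$ takes its atom $x$. If $o$ is rare, it is true. Otherwise the middle vertex, being adjacent to $v_o$, does not take $x$, and again $o$ is true. Thus every clause is satisfied.

Conversely, consider a model. For every true occurrence $o$, let $v_o$ take its atom. This causes no conflict, as the ends of a switch are not adjacent. Root each $T_\gamma$ at a true occurrence, and give each unassigned tree vertex the edge to its parent. With the private values, this is a solution from which we read the given model.
\end{proof}

\subsection{Large cliques}

\begin{definition}
A \emph{switchboard of order $m$} consists of $m$ disjoint switches whose $3m$ vertices are linked to a clique.
\end{definition}

\begin{lemma}\label{l:board}
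If $G$ has a switchboard of order $m$, then every normal formula with at most $m$ atoms embeds in $G$.
\end{lemma}

\begin{proof}
Give each atom its own switch. Let $U_\gamma$ be the union of the paths that start at the occurrences in $\gamma$. It is connected because these paths end in a clique.
\end{proof}

Without a switchboard, every large clique is close to a Hall cut.

\begin{lemma}\label{l:clique}
Suppose that $G$ has no switchboard of order $m\ge1$, and let $Q$ be a clique of size $11m$. Then there is a Hall cut $(Z,K)$ with $|Z|\le4m$ and $Q\subseteq Z\cup K$.
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices with at least $6m$ neighbors in $Q$. Note that $Q\subseteq U$.

\textbf{Step 1.}
Suppose that $U$ contains $m$ disjoint non-adjacent pairs $\{a_i,c_i\}$. Greedily choose neighbors $b_i,b_i'\in Q$ of $a_i$ and neighbors $e_i,e_i'\in Q$ of $c_i$, so that all $6m$ named vertices are distinct. If $b_i$ is adjacent to $c_i$, then $a_ib_ic_i$ is a switch, and we link it to $Q$ using the edges $a_ib_i'$ and $c_ie_i$. Otherwise $c_ie_ib_i$ is a switch, and we link it using the edge $c_ie_i'$. This gives a switchboard of order $m$, a contradiction.

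Hence a maximal family of disjoint non-adjacent pairs in $U$ covers a set $Z_1$ of fewer than $2m$ vertices. By maximality, $K_1=U\setminus Z_1$ is a clique.

\textbf{Step 2.}
An \emph{ear} is a path with distinct ends in $K_1$ and a non-empty interior disjoint from $U$. Suppose that there are $m$ disjoint ears, and let the $i$th begin with the vertices $x_i,u_i$. As $u_i\notin U$, it has fewer than $6m$ neighbors in $Q$. We can therefore choose distinct vertices $z_i\in Q\setminus Z_1$ such that $z_i$ is not adjacent to $u_i$ and is not an end of any of the $m$ ears. Indeed, each choice excludes fewer than $6m+2m+2m+m$ vertices.

Now $u_ix_iz_i$ is a switch. Two of its vertices are in $K_1$, and $u_i$ reaches $K_1$ along the rest of its ear. This again gives a switchboard of order $m$, a contradiction.

Apply Fact~\ref{f:gallai}, with $A=K_1$, to the graph obtained from $G-Z_1$ by deleting the edges inside $K_1$. We get a set $Z_2$ of fewer than $2m$ vertices that meets every ear. Put $Z=Z_1\cup Z_2$ and $K=K_1\setminus Z_2$. A component of $G-Z-K$ with two neighbors in $K$ would yield an ear that avoids $Z_2$. So $(Z,K)$ is a Hall cut.
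\end{proof}

\subsection{Graphs without large cliques}

When there is no large clique, we find switches throughout a grid minor.

\begin{lemma}\label{l:claw}
Let $Y$ be a subgraph of $G$ that is a tree with exactly three leaves. If the leaves are not pairwise adjacent in $G$, then $G[V(Y)]$ contains a switch that is linked to the leaves within $G[V(Y)]$.
\end{lemma}

\begin{proof}
The tree has a center $x$ and three disjoint legs, the components of $Y-x$. If the first vertices of two legs are not adjacent, they form a switch with $x$. Its ends follow their own legs and $x$ follows the third.

Otherwise there is a triangle $a_1a_2a_3$ with $a_i$ on the $i$th leg. Choose one whose total distance from $x$ in $Y$ is greatest. Some $a_i$, say $a_1$, is not a leaf. Let $a_1'$ be the next vertex on its leg. By our choice, $a_1'$ is not adjacent to both $a_2$ and $a_3$. Say it is not adjacent to $a_2$. Then $a_1'a_1a_2$ is a switch. Its ends follow their own legs, while $a_1$ moves to $a_3$ and follows the third leg.
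\end{proof}

\begin{lemma}\label{l:sparse}
There is a polynomial $f$ with the following property. If $q\ge4$, and $G$ has treewidth at least $f(m,q)$ and no clique of size $q$, then every planar normal formula with $m$ atoms embeds in $G$.
\end{lemma}

\begin{proof}
A \emph{web} consists of concentric cycles $R_0,\dots,R_{q^3}$ of length $q$, with edges between corresponding vertices of consecutive cycles, and a \emph{hub} adjacent to all of $R_0$. Three vertices of the last cycle are \emph{ports}.

Any three vertices of $R_0$ can be joined to the ports by disjoint paths that avoid the hub, with a prescribed vertex joined to a prescribed port. To see this, place three labeled tokens on a cycle of length $q$, and let a move slide one token to a free adjacent position. As $q\ge4$, any two placements with the same cyclic order are connected by moves. Fewer than $q^3$ moves suffice, since there are fewer than $q^3$ placements. We carry out the $j$th move on $R_j$, and move all tokens outwards between moves. Their tracks are the required paths.

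In the occurrence graph, replace each atom by a web and attach its three occurrences to the three ports. The resulting graph $H$ is planar and has $O(mq^4)$ vertices. By Fact~\ref{f:grid}, a suitable $f$ ensures that $H$ is a minor of $G$. Let $M_u$ denote the branch set of a vertex $u$ of $H$.

Consider one web. For each $u\in R_0$, choose a vertex of $M_u$ with a neighbor in $M_{\mathrm{hub}}$. These $q$ vertices are not a clique, so some three of them are not pairwise adjacent. These three are the leaves of a tree whose other vertices lie in $M_{\mathrm{hub}}$. Lemma~\ref{l:claw} gives a switch and three paths from it to these leaves. Route the corresponding three vertices of $R_0$ to the ports, so that the middle of the switch is sent to the port of the rare occurrence.

Let $U_\gamma$ consist of $M_\gamma$ and, for each occurrence in $\gamma$, the branch sets along its route and its path from the switch. These sets are connected and pairwise disjoint.
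\end{proof}

\subsection{Combining the two cases}

Lemma~\ref{l:clique} helps to split a set $W$ only if the clique is well connected to $W$. The next lemma provides such a clique.

\begin{lemma}\label{l:central}
There is a polynomial $g$, with positive integer coefficients, with the following property. Let $q,\tau\ge1$, and suppose that every induced subgraph of $G$ of treewidth at least $\tau$ has a clique of size $4q$. If $W$ is well-linked and $|W|\ge g(\tau)$, then some clique of size $q$ is linked to $W$.
\end{lemma}

\begin{proof}
Consider families of disjoint connected vertex sets of $G$, called branch sets, such that the vertices of $W$ lie in distinct branch sets. Such a family defines a graph $G'$, in which two branch sets are adjacent iff $G$ has an edge between them. We regard $W$ as a subset of $V(G')$. Choose a family with the fewest branch sets for which $W$ is well-linked in $G'$. The family of all singletons shows that one exists.

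\textbf{Finding a clique.}
The treewidth of $G'$ is at least $|W|/3-1$. For a suitable $g$, Fact~\ref{f:grid} gives a subgraph $H$ of $G'$ with maximum degree at most 3 and treewidth at least $\tau$. We may assume that $H$ has no isolated vertex. Represent each edge of $H$ by an edge of $G$. Inside each branch set, connect the at most three ends of these edges by at most two induced paths.

The subgraph of $G$ induced by all these paths has $H$ as a minor. It therefore has a clique of size $4q$. An induced path contains at most two vertices of a clique, so this clique meets at least $q$ branch sets. Choose $q$ of its vertices in distinct branch sets. Call this clique $Q$, and let $Q'$ be the corresponding clique of $G'$.

\textbf{Linking it to $W$.}
Suppose that $Q'$ is not linked to $W$ in $G'$. By Menger's theorem, some set $S$ with $|S|<q$ meets all paths from $Q'$ to $W$, and there are $|S|$ disjoint such paths, each containing one vertex of $S$. Let $R$ be the set of vertices reachable from $Q'\setminus S$ in $G'-S$. Then $R$ is non-empty, $R\cap W=\emptyset$ and $N(R)\subseteq S$.

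The part of each path before $S$ lies in $R$. Contract it into the vertex of $S$ on that path, and delete the rest of $R$. As $Q'$ is a clique, the result is $G'-R$ with $S$ made into a clique. In this graph $W$ is still well-linked, because each excursion of a path through $R$ can be replaced by an edge inside $S$. This contradicts the choice of the family.

Hence $Q'$ is linked to $W$ in $G'$. Expanding the branch sets links $Q$ to $W$ in $G$.
\end{proof}

\begin{theorem}\label{t:structure}
Let $m,\tau\ge1$. Suppose that $G$ has no switchboard of order $m$, and that every induced subgraph of $G$ of treewidth at least $\tau$ has a clique of size $44m$. Then $\hw(G)\le2g(\tau)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:split}(b), it suffices to split every set $W$ of size $k=g(\tau)$.

\textbf{Case 1.}
Suppose that $W$ is not well-linked. By Menger's theorem, there are $A,B\subseteq W$ and a set $Z$ with $|Z|<|A|=|B|$ that meets all paths from $A$ to $B$. Each component $C$ of $G-Z$ misses $A$ or misses $B$. So
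\[
|C\cap W|+|N(C)|\le k-|A|+|Z|<k,
\]
and $(Z,\emptyset)$ splits $W$.

\textbf{Case 2.}
Suppose that $W$ is well-linked. Lemma~\ref{l:central} gives a clique $Q$ of size $11m$ that is linked to $W$. In particular $k\ge11m$. Take the Hall cut $(Z,K)$ of Lemma~\ref{l:clique}, and let $C$ be a component of $G-Z-K$. Then $|N(C)|\le4m+1$ and $C\cap Q=\emptyset$. Of the $11m$ disjoint paths from $Q$ to $W$, each one that ends in $C$ meets $N(C)$. So at least $7m-1$ vertices of $W$ are outside $C$, and
\[
|C\cap W|+|N(C)|\le k-(7m-1)+(4m+1)<k.
\]
Thus $(Z,K)$ splits $W$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
There is a constant $c$ such that, for all $s\ge2$, every graph of Hall width at least $s^c$ expresses every 3-CNF formula of length at most $s$.
\end{theorem}

\begin{proof}
By Fact~\ref{f:planar} and Lemma~\ref{l:domains}, it suffices to embed a given planar normal formula $\varphi$ with $m=s^{O(1)}$ atoms. Suppose that $\varphi$ does not embed in $G$. By Lemma~\ref{l:board}, $G$ has no switchboard of order $m$. Moreover, $\varphi$ embeds in no induced subgraph of $G$. By Lemma~\ref{l:sparse}, every induced subgraph of treewidth at least $\tau=f(m,44m)$ therefore has a clique of size $44m$. Theorem~\ref{t:structure} gives $\hw(G)\le2g(\tau)$, which is less than $s^c$ for a suitable absolute constant $c$.
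\end{proof}

\subsection{Exponential lower bounds}

Our first consequence needs no complexity assumption.

\begin{theorem}\label{t:lp}
There is an $\varepsilon>0$ such that every graph $G$ of sufficiently large Hall width $w$ has domains $D$, using at most $2n$ values, for which every linear program for $P(G,D)$ has size at least $2^{w^\varepsilon}$.
\end{theorem}

\begin{proof}
The conditions $y_{ij}\leftrightarrow(x_i\wedge x_j)$, for $1\le i<j\le r$, give a 3-CNF formula of length $O(r^2)$. The convex hull of its models is the correlation polytope, whose linear programs have size at least $1.5^r$ \cite{fmptw,kw}. By Theorem~\ref{t:main}, $G$ expresses this formula for some $r=\Omega(w^{1/(2c)})$. The truth value of each $\lambda_x$ is an affine function of the solution vector. So the correlation polytope is an affine image of $P(G,D)$, and any linear program for $P(G,D)$ is also one for the correlation polytope.
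\end{proof}

For algorithms, we use a weak form of the non-uniform exponential time hypothesis. We need a non-uniform assumption because the hard graphs of an arbitrary class may be difficult to find.

\medskip\noindent
\textbf{Hypothesis H.} There is a $\delta>0$ such that, for all sufficiently large $r$, every Boolean circuit that decides 3-SAT on $r$ atoms has size at least $2^{r^\delta}$.

\begin{theorem}\label{t:class}
For any class $\calG$ of graphs, statements (a) and (b) below are equivalent and imply (c). Under Hypothesis H, all three are equivalent.
\begin{enumerate}
\item[(a)] The graphs in $\calG$ have Hall width $(\log n)^{O(1)}$.
\item[(b)] The polytopes $P(G,D)$, for $G\in\calG$ and arbitrary $D$, have linear programs of quasi-polynomial size.
\item[(c)] DC on $(G,D)$, for $G\in\calG$ and arbitrary $D$, can be enforced in quasi-polynomial time.
\end{enumerate}
\end{theorem}

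\begin{proof}
By Theorem~\ref{t:alg}, (a) implies (b) and (c). By Theorem~\ref{t:lp}, (b) implies (a). Suppose that (c) holds and (a) fails. We refute Hypothesis H.

For each of the $O(r^3)$ possible clauses $\gamma$ on $r$ atoms, introduce an atom $s_\gamma$ and the clause $\neg s_\gamma\vee\gamma$. Split each clause with four literals in two using a new atom. By Theorem~\ref{t:main}, there is a constant $b$ such that every graph of Hall width at least $r^b$ expresses the resulting formula. Fixing the atoms $s_\gamma$ selects an arbitrary instance of 3-SAT on $r$ atoms, and amounts to restricting some domains.

So if $G\in\calG$ and $r=\lfloor\hw(G)^{1/b}\rfloor\ge2$, we can build $G$ and its domains into a circuit that simulates the propagator. This circuit decides 3-SAT on $r$ atoms. It has size $2^{O((\log n)^a)}$ for a constant $a\ge1$.

Fix $j>ab/\delta$. As (a) fails, $\calG$ contains arbitrarily large graphs with $\hw(G)\ge(\log n)^j$. For these graphs $r$ is arbitrarily large, and the circuit has size $2^{O(r^{ab/j})}$. This is eventually less than $2^{r^\delta}$.
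\end{proof}

Bounded Hall width cannot be the criterion for polynomial time on arbitrary classes. Adding $k^k$ isolated vertices to each graph on $k$ vertices makes exhaustive search polynomial and leaves the Hall width unchanged. We show next that it is the criterion for classes defined by local conditions, unless $\mathrm P=\mathrm{NP}$.

\section{Forbidden overlap patterns}

Let $F$ be a finite set of graphs, each with at most $h$ vertices, where $h\ge1$. In this section, $\calG$ is the class of graphs that have no induced subgraph in $F$.

\begin{definition}
The \emph{critical families} are the following. In items 1--6, a family has one member for each $t\ge1$.
\begin{enumerate}
\item \emph{Bicliques}: the graphs $K_{t,t}$.
\item \emph{Complete split graphs}: a clique of size $t$ completely joined to an independent set of size $t$.
\item \emph{Cocktail party graphs}: $K_{2t}$ minus a perfect matching.
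\item \emph{Overlaps}: two cliques of size $2t$ that share $t$ vertices.
\item For each $\ell\ge1$, the family of \emph{$\ell$-prisms}: $t$ disjoint paths with $\ell$ edges each, whose first vertices are made into one clique and whose last vertices into another.
\item For each $\ell\ge2$, the family of \emph{$\ell$-flowers}: $t$ disjoint paths with $\ell$ edges each, whose $2t$ ends are made into a clique.
\item \emph{Tripods}: the forests with at most three leaves in each component.
\item The line graphs of tripods.
\end{enumerate}
\end{definition}

The overlaps are the constraint graphs of two \alldiff constraints. Families 1, 7 and 8 come from the following theorem of Lozin and Razgon.

\begin{fact}[\cite{lr}]\label{f:lr}
The graphs that exclude, as induced subgraphs, a given complete graph, a given biclique, a given tripod and the line graph of a given tripod have bounded treewidth.
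\end{fact}

For $\ell>h$, the induced subgraphs of $\ell$-flowers on at most $h$ vertices do not depend on $\ell$. Each consists of a possibly empty clique with at most one pendant path at each vertex, together with some separate paths. The same holds for $\ell$-prisms, with two cliques in place of one. To test whether $\calG$ contains one of families 1--6, it thus suffices to inspect the members with $t=h$ and $\ell\le h+1$. For families 7 and 8, we check whether $F$ contains a member. So it is decidable from $F$ whether $\calG$ contains a critical family.

\begin{lemma}\label{l:ramsey}
If the graphs in $\calG$ have switchboards of unbounded order, then $\calG$ contains one of the families 1--6.
\end{lemma}

\begin{proof}
Assume that $\calG$ contains none of the families 1--4. By taking shortcuts, we make the paths of a switchboard induced. From each switch we form a \emph{row} of vertices. If one of its three paths has at least $h+2$ vertices, the row is \emph{long} and consists of the last $h+2$ vertices of that path. Otherwise the row is \emph{short} and consists of all three paths.

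Rows have bounded size. By Ramsey's theorem, we can find arbitrarily many rows $(v_{i,1},v_{i,2},\dots)$ of one switchboard with two properties. First, corresponding positions play the same role in all rows. Second, whether $v_{i,a}$ is adjacent to $v_{j,b}$ depends only on $a$, $b$ and the relative order of $i$ and $j$. There are finitely many such patterns, so one of them occurs for every number of rows. Fix this pattern and a large number of rows. \emph{Column} $a$ consists of the vertices $v_{i,a}$, and is a clique or an independent set. Columns $a$ and $b$, possibly equal, \emph{touch} if $v_{i,a}$ is adjacent to $v_{j,b}$ for some $i\ne j$.

\textbf{Touching columns form a clique.}
This is clear for $a=b$. Otherwise, say that $v_{i,a}$ is adjacent to $v_{j,b}$ for $i<j$. The first half of $a$ is completely joined to the second half of $b$. Both columns must be cliques, or we obtain family 1 or 2. If $v_{i,a}$ and $v_{j,b}$ were non-adjacent for $i>j$, then the first and last thirds of $a$ and the middle third of $b$ would give family 4. Finally, $v_{i,a}$ is adjacent to $v_{i,b}$, or we obtain family 3.

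In particular, an independent column touches no column. Touching is also transitive. If $b$ touched two columns that do not touch each other, then these three columns, taken on disjoint sets of rows, would give family 4.

The columns formed by the last vertices of the paths lie in the clique of the switchboard, so they touch one another. Let $\calK$ be the set of columns that touch them. The union of $\calK$ is a clique, and no column outside $\calK$ touches a column in $\calK$.

\textbf{Choosing a path.}
A long row is an induced path with one end in $\calK$. Only that end and its neighbor can be in $\calK$. So the row contains an induced path $a_0,\dots,a_h$ of which only $a_0$ is in $\calK$.

In a short row, the switch, the paths from its two ends and one clique edge form a cycle. This cycle has at least two vertices in $\calK$. It also has a vertex outside $\calK$, because the ends of the switch are not adjacent. So the row contains a path $a_0,\dots,a_\ell$ with $\ell\ge2$, whose ends are in $\calK$ and whose interior vertices are not. Take a shortest one. Its only chord is $a_0a_\ell$.

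\textbf{Finding the family.}
Suppose that some column $a_j\notin\calK$ on the chosen path is a clique, and take the least such $j$. The columns $a_1,\dots,a_{j-1}$ touch nothing, and $a_j$ does not touch $a_0$. So the columns $a_0,\dots,a_j$ induce a $j$-prism.

Otherwise, the columns of the path outside $\calK$ touch nothing. Short rows then give $\ell$-flowers. Long rows give arbitrarily large cliques with a pendant path of $h$ edges at each vertex. These contain every induced subgraph of an $(h+1)$-flower on at most $h$ vertices. So no such subgraph is in $F$, and $\calG$ contains all $(h+1)$-flowers.
\end{proof}

\begin{theorem}\label{t:dich}
Let $\calG$ be defined by finitely many forbidden induced subgraphs. If $\calG$ contains no critical family, then its Hall width is bounded and DC on $\calG$ can be enforced in polynomial time. Otherwise, deciding whether $(G,D)$ has a solution is NP-complete for $G\in\calG$, even with domains of size at most 3.
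\end{theorem}

\begin{proof}
\textbf{Tractability.}
By Lemma~\ref{l:ramsey}, there is an $m$ such that no graph in $\calG$ has a switchboard of order $m$. The class excludes a member of each of the families 1, 7 and 8. By Fact~\ref{f:lr}, the graphs in $\calG$ with no clique of size $44m$ have treewidth less than some $\tau$. As $\calG$ is closed under induced subgraphs, Theorem~\ref{t:structure} bounds its Hall width. Theorem~\ref{t:alg} gives the propagator.

\textbf{Hardness.}
Membership in NP is clear. By Fact~\ref{f:planar} and Lemma~\ref{l:domains}, it suffices to construct in polynomial time a graph in $\calG$ with an embedding of a given normal formula $\varphi$ on $m$ atoms.

For families 2--6 we take $t=4m$, exhibit a switchboard of order $m$, and apply Lemma~\ref{l:board}. In families 2--4 there are $m$ disjoint non-adjacent pairs completely joined to a clique of size $3m$. Each pair uses one clique vertex as the middle of its switch, and two more as the ends of its paths.

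In a prism or flower, we link to the clique that contains the first vertices of the paths. We allot three paths to each switch. Let $x,u$ be the first two vertices of the first path, and let $z$ be the first vertex of the second path. Then $uxz$ is a switch, with $x$ and $z$ already in the clique. In a flower, $u$ reaches the clique by following its path. In a prism, it follows its path to the other clique and returns along the third path.

For the remaining families, replace each edge of the occurrence graph by a path with $2h+1$ edges. This gives a bipartite graph $J$ of maximum degree 3. Then $\varphi$ embeds in $J$. The switch of an atom consists of its vertex and its neighbors on the two non-rare paths. The set $U_\gamma$ consists of the paths at $\gamma$, where an atom vertex is counted only with its rare path.

This remains an embedding if we add all edges between the two sides of $J$, which settles family 1. Every induced subgraph of $J$ on at most $h$ vertices is a tripod. So if $\calG$ contains family 7, then $J\in\calG$.

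Similarly, if $\calG$ contains family 8, then the line graph of $J$ is in $\calG$. Let $e_1,e_2,e_3$ be the edges at an atom, with $e_3$ on the rare path, and let $e_1'$ follow $e_1$ on its path. Then $e_1'e_1e_2$ is a switch of the line graph. We obtain an embedding by letting $U_\gamma$ consist of the edges of the paths at $\gamma$, where $e_1$ is counted with the rare path instead of its own.
\end{proof}

For instance, forbid the claw, the 4-cycle, the net (a triangle with a pendant edge at each vertex) and any one overlap. The claw excludes families 1, 2 and 7. The 4-cycle excludes family 3 and the 1-prisms. The net excludes the other prisms, the flowers and family 8. So DC is polynomial on this class. The first three graphs never occur when every scope is a run of consecutive variables. For such conjunctions, large overlaps of the kind studied in \cite{bknqw} are therefore the only source of hardness.

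\begin{myexample}
Suppose that $t$ lecturers each have one unshared exam in $S_1$ and one in $S_3$, that these $2t$ exams are distinct, and that no lecturer can attend two exams at once. The new constraints are binary and pairwise disjoint. Nevertheless, the $2t$ exams induce a 1-prism, which has a switchboard of order $\lfloor t/3\rfloor$. Propagation is NP-hard if $t$ is unbounded. It is polynomial for fixed $t$, since moving one exam of each lecturer into every set $Z_i$ gives Hall width at most $t+1$.
\end{myexample}

\section{Conclusions}

We have shown how far matching can be extended to conjunctions of \alldiff constraints with arbitrary domains. Matchings combined along a tree handle the graphs of small Hall width, and every graph of large Hall width can express arbitrary formulas of polynomially related length. For finitely many forbidden patterns, this yields an exact boundary between polynomial and NP-hard propagation, and hence a dichotomy for list coloring.

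Several questions remain. The exponents in our upper and lower bounds are only polynomially related, and it would be good to narrow the gap. We have not implemented the propagator, and a practical version should find all supports together and work incrementally. Finally, our lower bounds use domains with holes, so they do not apply to bound consistency. It would be interesting to find the parameter that plays the role of Hall width for interval domains.

\end{document}
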